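# A Direct Proof of Identity Testing for Stochastic Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identity tester decides from samples whether an unknown distribution is close to a known one. Agarwal, Singh and Thakkar treat distributions over strings by truncating to $k$ strings and calling a finite-domain tolerant tester, which carries the difficulty of the proof.

We replace that call by one explicit statistic with a short, self-contained analysis. Each Poisson count is turned exactly into the absolute value of a Gaussian. After imaginary noise is added, the mean value property gives the expectation of the statistic and Taylor's formula bounds its variance.

The original theorem is false as printed, and we prove both of its natural corrections. Thresholds $\varepsilon$ and $5\varepsilon/3$ require $\Theta(k/(\varepsilon^2\log k))$ samples. The printed bound $\widetilde\Theta(\sqrt k/\varepsilon^2+k/\log k)$ is correct when the acceptance radius is of order $\varepsilon^2$. Only the matching lower bounds are quoted from earlier work.

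## 1 Introduction

In tolerant identity testing, one receives samples from $P$ and must decide whether $P$ is close to or far from a known distribution $Q$. Sample bounds for this problem usually depend on the size of the domain, so they do not apply directly to distributions over strings.

Agarwal, Singh and Thakkar [1] approach this case by truncation. For $Q$ given by a stochastic regular expression, they choose a length $\theta$ beyond which $Q$ has mass $\tau<\varepsilon/3$, and set $k=|\Sigma|^{\theta+1}$. Their main theorem [1, §6.2] asserts that

$$\widetilde\Theta\left(\frac{\sqrt k}{\varepsilon^2}+\frac{k}{\log k}\right)\tag{1}$$

samples distinguish $\|P-Q\|_1<\varepsilon$ from $\|P-Q\|_1\ge\varepsilon$ with probability $0.8$. Their algorithm is specified with rejection threshold $5\varepsilon/3$, and their analysis ends with $5\varepsilon/2$.

**This statement has to be corrected.** With equal thresholds, no finite number of samples suffices. With either larger threshold, (1) is right for fixed $\varepsilon$ but has the wrong dependence on $\varepsilon$. One can keep the constant-factor gap or the sample bound, and a single argument gives both versions:

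1. **Keeping the gap.** $O(k/(\varepsilon^2\log k))$ samples distinguish distance at most $\varepsilon$ from distance at least $5\varepsilon/3$ when $\tau\le\varepsilon/4$. Under the original condition $\tau<\varepsilon/3$, the same holds with any constant above $5/3$, including $5/2$. For fixed $\varepsilon$, this is (1) with no hidden logarithm (Theorem 7(a)).
2. **Keeping the bound.** When $\tau<\varepsilon/3$, the number of samples in (1) distinguishes distance at most $\varepsilon^2/48$ from distance at least $\varepsilon$ (Theorem 7(b)).
3. **Necessity.** The gap, the changed dependence on $\varepsilon$ and the slack in the tail condition are all unavoidable (Proposition 9).

Section 2 compares the proof with earlier ones, and Section 3 fixes notation. Section 4 proves two elementary lemmas. Section 5 gives the tester and its analysis, and Section 6 concludes. The counterexamples are in the appendix.

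## 2 Related Work

Earlier work concerns either the reduction from strings to a finite domain or the finite problem itself.

### 2.1 Stochastic Languages

The problem, the stochastic regular expressions and the idea of truncating by length are from [1]. The later papers [2, 3] also leave the statistical step to a finite-domain tester. Theorem 3 of [3] again has equal thresholds.

### 2.2 Distribution Property Testing

The finite-domain rates are known, and our contribution is the proof. Learning the distribution estimates its distance from $Q$ to within $\gamma$ from $O(k/\gamma^2)$ samples. This easy argument misses the logarithm in our first result and does not give the second.

Valiant and Valiant [11] obtained the order $k/\log k$. Jiao, Han and Weissman [7] found the minimax rate for polynomially bounded sample sizes. They split the sample, sort the coordinates into three regimes, bound the probability of sorting wrongly, and use best polynomial approximations on two kinds of interval. Hao and Orlitsky [6] also use sample splitting and minimax polynomials.

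Canonne, Jain, Kamath and Li [4], whose tester is the one called in [1], determined the trade-off between the two thresholds up to a logarithm. Their upper bound requires the ratio of the thresholds to be below a small constant. It estimates normalising factors from a second sample, bounds their inverse moments, and treats small and large sample sizes separately.

Our proof uses one sample and the same formula at every coordinate. It needs no approximation theorem and no tail bound beyond those of Markov and Chebyshev.

Its ingredients have the following sources.

- Lemma 3 is the classical Poisson mixture representation of the noncentral chi-square law [8].
- Unbiased estimation of an entire function of a Gaussian mean by adding imaginary noise appears in Stefanski [10]. Lepski, Nemirovski and Spokoiny [9] combine this device with trigonometric approximation of $|x|$ to estimate an $L_1$ norm in Gaussian noise. Theirs is the closest method to ours.
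- Approximating both factors of $|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$ is an idea from [7], where it handles small probabilities in the two-sample problem.
- The integral formula for $|x|$ in Lemma 4 is classical. Canonne and Sun [5] used it to simplify closeness testing.
- A statistic whose mean is quadratic in small discrepancies and linear in large ones is central to [4].

We have not found Lemma 3 used before to carry the Gaussian method over to discrete distributions. It is this step that removes the separate regimes.

## 3 Preliminaries and Notation

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. (For a one-letter alphabet, take $k=\theta+2$ throughout.) Logarithms are natural.

**Definition 1 (Stochastic Language).** A stochastic language is a probability distribution on $\Sigma^*$. We write $\|P-Q\|_1=\sum_w|P(w)-Q(w)|$.

Stochastic regular expressions (SREs) [1] are built from point masses $\delta_x$, $x\in\Sigma$, by three operations. These are convex combination, concatenation of independent draws, and the star $r^*_\alpha$, which concatenates $h\ge1$ independent draws from $r$ with probability $\alpha(1-\alpha)^{h-1}$.

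A word has finitely many factorisations into nonempty words, so $Q(w)$ can be evaluated recursively from an SRE. We use no other property of SREs.

**Definition 2 (Tester).** An $(\varepsilon_1,\varepsilon_2)$-tester for $Q$ is a randomised procedure that receives independent samples from $P$ and satisfies each of the following with probability at least $0.8$:

- **(Completeness)** If $\|P-Q\|_1\le\varepsilon_1$, it accepts.
- **(Soundness)** If $\|P-Q\|_1\ge\varepsilon_2$, it rejects.

We count only samples from $P$, and allow real arithmetic and auxiliary random variables.

We use Poisson sampling. If $\mathrm{Poi}(n)$ samples are drawn from $(p_1,\dots,p_k)$, the counts have joint generating function $\prod_j e^{np_j(z_j-1)}$. They are therefore independent, with laws $\mathrm{Poi}(np_j)$.

## 4 Representations and Approximations

### 4.1 Poisson Counts as Gaussians

The square root of a large Poisson count is approximately Gaussian. A little extra randomness makes this exact, up to sign, for every mean.

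**Lemma 3 (Gaussian Representation).** *Let $X\sim\mathrm{Poi}(\lambda)$ with $\lambda\ge0$. Given $X$, let $R$ be the length of a standard Gaussian vector in $\mathbb R^{2X+1}$. Then $R$ has the law of $|\sqrt{2\lambda}+Z|$, where $Z\sim N(0,1)$.*

*Proof.* Completing the square gives $\mathbb E\,e^{-u(\mu+Z)^2}=(1+2u)^{-1/2}e^{-\mu^2u/(1+2u)}$ for $u\ge0$. Hence

$$\mathbb E\,e^{-uR^2}=\mathbb E\,(1+2u)^{-X-1/2}=(1+2u)^{-1/2}e^{-2\lambda u/(1+2u)}=\mathbb E\,e^{-u(\sqrt{2\lambda}+Z)^2}.$$

Laplace transforms determine laws on $[0,\infty)$. ∎

### 4.2 An Entire Approximation of the Absolute Value

Define

$$\rho(z)=\frac2\pi\int_0^1\frac{1-\cos tz}{t^2}\,dt.$$

This function is entire, even, and real on the real line.

**Lemma 4 (Approximation and Growth).** *For all $x\in\mathbb R$ and $z\in\mathbb C$,*

$$\frac{x^2}{|x|+5}\le\rho(x)\le|x|\qquad\text{and}\qquad|\rho(x+z)-\rho(x)|\le2e^{|z|}.$$

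*Proof.* We have $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}\,dt$, and the range $t>1$ contributes between $0$ and $4/\pi$. So $|x|-4/\pi\le\rho(x)\le|x|$.

For $|x|\ge2$ this gives the lower bound, since $|x|-x^2/(|x|+5)\ge10/7>4/\pi$. For $|x|\le2$, the inequality $1-\cos u\ge u^2/3$ on $[-2,2]$ gives $\rho(x)\ge2x^2/(3\pi)\ge x^2/5$.

Next, $\rho'(x)=\frac2\pi\int_0^x\frac{\sin u}{u}\,du$. The arches of the integrand alternate in sign and decrease in area, so $|\rho'(x)|\le\frac2\pi\int_0^\pi\frac{\sin u}{u}\,du\le2$. For $r\ge2$ we have $|\rho^{(r)}(x)|\le\frac2\pi\int_0^1t^{r-2}\,dt\le2$. Summing the Taylor series at $x$ gives the growth bound. ∎

## 5 Identity Testing for Stochastic Languages

### 5.1 Reduction to Finite Support

Fix $\theta\in\mathbb N$, and put $\tau=Q(\Sigma^{>\theta})$ and $k=|\Sigma|^{\theta+1}$. The least $\theta$ for which $\tau$ is below a given positive target is found by adding up $Q(w)$ in order of length.

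Merge all words longer than $\theta$ into one point. This leaves $|\Sigma^{\le\theta}|+1\le k$ points, which we pad to $k$ with points of mass zero. Let $p$ and $q$ be the images of $P$ and $Q$, and let $d=\|p-q\|_1$.

**Lemma 5 (Truncation).** $d\le\|P-Q\|_1\le d+2\tau$.

*Proof.* Let $\tau'=P(\Sigma^{>\theta})$. The long words contribute $|\tau'-\tau|$ to $d$. Their contribution to $\|P-Q\|_1$ lies between $|\tau'-\tau|$ and $\tau'+\tau\le|\tau'-\tau|+2\tau$. ∎

> **Algorithm 1: Gaussian Identity Tester**
>
> **Input:** $Q$, $\theta$, sample access to $P$, and parameters $m\ge k$, $T>0$ and $s$.
>
> 1. **Sampling.** Put $n=m/(2T^2)$ and draw $M\sim\mathrm{Poi}(n)$. Take $M$ samples from $P$, and let $X_j$ count those mapped to point $j$.
> 2. **Randomisation.** Independently for each $j$, let $R_j$ be the length of a standard Gaussian vector in $\mathbb R^{2X_j+1}$, and draw an independent $G_j\sim N(0,1)$. Put $Y_j=T(R_j+iG_j)$.
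> 3. **Statistic.** Compute
> $$W=\frac1m\sum_{j=1}^k\operatorname{Re}\Big[\rho\big(Y_j-\sqrt{mq_j}\big)\,\rho\big(Y_j+\sqrt{mq_j}\big)\Big].$$
>
> **Output:** Accept if $W\le s$, and reject otherwise.

### 5.2 Correctness and Analysis

For fixed $m$, raising $T$ saves samples. The next lemma shows that the only cost is in the variance.

**Lemma 6 (Mean and Variance).** *Let $\eta=40\sqrt{k/m}$ and $\sigma=14e^{8T^2}/\sqrt m$. Then*

$$\frac{d^2}{d+\eta}\le\mathbb EW\le d\qquad\text{and}\qquad\operatorname{Var}W\le\sigma^2.$$

*Proof.* Put $a_j=\sqrt{mp_j}$, $b_j=\sqrt{mq_j}$ and $c_j=\max(a_j,b_j)$. Then

$$|a_j-b_j|+(a_j+b_j)=2c_j\qquad\text{and}\qquad\sum_jc_j^2\le2m.$$

The function $F_j(z)=\rho(z-b_j)\rho(z+b_j)$ is entire, even and real on $\mathbb R$. Hence $F_j(-x+iy)=\overline{F_j(x+iy)}$ for real $x,y$, so $\operatorname{Re}F_j(x+iy)$ does not depend on the sign of $x$.

By Lemma 3, $TR_j$ has the law of $|a_j+TZ|$. The independent summands $\operatorname{Re}F_j(Y_j)$ therefore have the laws of $\operatorname{Re}F_j(a_j+T\zeta)$, where $\zeta=Z+iG$ has independent standard Gaussian parts.

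*Variance.* Applying Lemma 4 to both factors gives

$$|F_j(a_j+z)-F_j(a_j)|\le2e^{|z|}\cdot2c_j+4e^{2|z|}\le4(c_j+1)e^{2|z|}.$$

Since $4T|\zeta|\le16T^2+|\zeta|^2/4$ and $\mathbb E\,e^{|\zeta|^2/4}=2$, we get

$$\mathbb E\,|F_j(a_j+T\zeta)-F_j(a_j)|^2\le32(c_j+1)^2e^{16T^2}.$$

This bounds the variance of the $j$th summand. As $\sum_j(c_j+1)^2\le4m+2k\le6m$, it follows that $\operatorname{Var}W\le192e^{16T^2}/m\le\sigma^2$.

*Mean.* The last display shows that $F_j(a_j+T\zeta)$ is integrable. Given $|\zeta|$, the point $a_j+T\zeta$ is uniform on a circle centred at $a_j$. The mean value property therefore gives $\mathbb EF_j(a_j+T\zeta)=F_j(a_j)$, and so

$$m\,\mathbb EW=\sum_j\rho(a_j-b_j)\,\rho(a_j+b_j).$$

Let $\Delta_j=|a_j-b_j|(a_j+b_j)=m|p_j-q_j|$. By Lemma 4, the $j$th term is at most $\Delta_j$, so $\mathbb EW\le d$. By the lower bound of Lemma 4 and Cauchy–Schwarz,

$$m\,\mathbb EW\ge\sum_j\frac{\Delta_j^2}{\Delta_j+10c_j+25}\ge\frac{(md)^2}{md+10\sqrt{2mk}+25k}\ge\frac{md^2}{d+\eta}.$$

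Here we used $\sum_jc_j\le\sqrt{2mk}$ and $k\le\sqrt{mk}$. ∎

**Theorem 7 (Correctness and Sample Complexity).** *Let $Q$ be a known stochastic language, for instance one given by an SRE. Let $\theta\in\mathbb N$, $\tau=Q(\Sigma^{>\theta})$, $k=|\Sigma|^{\theta+1}$ and $0<\varepsilon\le2$.*

*(a) For every $0<\gamma\le2$, there is an $(\varepsilon,\ \varepsilon+2\tau+\gamma)$-tester for $Q$ with sample complexity*

$$O\left(\frac{k}{\gamma^2\log k}\right).$$

*(b) If $\tau\le\varepsilon/3$, there is an $(\varepsilon^2/48,\ \varepsilon)$-tester for $Q$ with sample complexity*

$$O\left(\frac{\sqrt k}{\varepsilon^2}+k\right)=\widetilde O\left(\frac{\sqrt k}{\varepsilon^2}+\frac k{\log k}\right).$$

*The implied constants are absolute, and $P$ is an arbitrary distribution on $\Sigma^*$.*

*Proof.* By Markov's and Chebyshev's inequalities, a run of Algorithm 1 satisfies

$$M\le10n\qquad\text{and}\qquad|W-\mathbb EW|\le4\sigma\tag{2}$$

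with probability at least $1-\frac1{10}-\frac1{16}>0.8$. The tester follows Algorithm 1, except that it rejects without sampling if $M>10n$. It thus uses at most $10n=5m/T^2$ samples. It remains to choose parameters for which (2) forces the right answer.

(a) Take $T=\frac14\sqrt{\log k}$, $m=(200/\gamma)^2k$ and $s=\varepsilon+\gamma/2$. Then $\sigma=14\sqrt{k/m}$. Since $d^2/(d+\eta)\ge d-\eta$, Lemma 6 and (2) give

$$|W-d|\le\eta+4\sigma=96\sqrt{k/m}<\gamma/2.$$

By Lemma 5, $d\le\varepsilon$ in the close case and $d\ge\varepsilon+\gamma$ in the far case. The answer is right in both.

(b) Take $T=\frac14$, $m=10^7(k+\sqrt k/\varepsilon^2)$ and $s=g/2$, where

$$g=\min\left\{\frac\varepsilon6,\ \frac{\varepsilon^2}{720}\sqrt{\frac mk}\right\}.$$

From $m\ge10^7k$ and $\varepsilon\le2$ we get $g\ge\varepsilon^2/12$. From $m\ge10^7\sqrt k/\varepsilon^2$ we get $g\sqrt m\ge400$, so $4\sigma=56\sqrt{e/m}\le g/4$.

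In the close case, $W\le\varepsilon^2/48+g/4\le s$. In the far case, Lemma 5 gives $d\ge\varepsilon/3$. Then $\mathbb EW\ge\frac12\min\{d,d^2/\eta\}\ge g$, and $W\ge3g/4>s$. ∎

Part (a) gives the thresholds used in [1] as follows.

| Tail mass | $\gamma$ | Thresholds | Samples |
|---|---|---|---|
| $\tau\le\varepsilon/4$ | $\varepsilon/6$ | $(\varepsilon,5\varepsilon/3)$ | $O(k/(\varepsilon^2\log k))$ |
| $\tau<\varepsilon/3$ | $5\varepsilon/6$ | $(\varepsilon,5\varepsilon/2)$ | $O(k/(\varepsilon^2\log k))$ |
| $\tau<\varepsilon/3$ | $2\varepsilon/3-2\tau$ | $(\varepsilon,5\varepsilon/3)$ | $O(k/((\varepsilon-3\tau)^2\log k))$ |

### 5.3 Trade-offs and Limits

The proof of Theorem 7 is complete. To show that the theorem is sharp, we quote one lower bound.

**Theorem 8 ([4, Corollary 3.2]).** *There is an absolute constant $c_0>0$ with the following property. For $\ell\ge2$ and $0\le\varepsilon_1<\varepsilon_2<c_0$, every $(\varepsilon_1,\varepsilon_2)$-tester for the uniform distribution on $\ell$ points has sample complexity*

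$$\Omega\left(\frac{\sqrt\ell}{\varepsilon_2^2}+\frac{\ell}{\log\ell}\max\left\{\frac{\varepsilon_1}{\varepsilon_2^2},\frac{\varepsilon_1^2}{\varepsilon_2^4}\right\}\right).$$

**Proposition 9 (Necessity of the Corrections).** *The following hold in the worst case over SREs on $\Sigma=\{0,1\}$, for success probability $0.8$.*

1. *For $0<\varepsilon<1$, no bounded number of samples distinguishes distance $<\varepsilon$ from distance $\ge\varepsilon$, even when $k=4$ and $\tau=0$.*
2. *For fixed $c>1$ and $\varepsilon<c_0/c$, distinguishing distance $<\varepsilon$ from distance $\ge c\varepsilon$ takes $\Omega(k/(\varepsilon^2\log k))$ samples, even when $\tau=0$. In particular, (1) fails for this task.*
3. *For $\varepsilon<\min\{c_0,1\}$, the task of Theorem 7(b) takes $\Omega(\sqrt k/\varepsilon^2+k/\log k)$ samples. Its complexity is therefore (1).*
4. *If $\theta$ is only required to satisfy $\tau<\varepsilon/3$, no sample bound depending on $k$ and $\varepsilon$ alone suffices to distinguish distance $<\varepsilon$ from distance $\ge5\varepsilon/3$.*

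The proof is in Appendix A.

**Remark 10.** We find $\theta$ by summation because the syntactic recursion in [1, §6.1] does not ensure $\tau<\varepsilon/3$. Take $\alpha=1-\varepsilon/3$ and concatenate $h$ copies of $(\delta_0)^*_\alpha$. The recursion returns $\theta=h$, but $\tau=1-\alpha^h$, which tends to $1$.

## 6 Conclusion and Future Work

Both corrected forms of the main theorem of [1] follow from one calculation of a mean and a variance. Taking $T$ of order $\sqrt{\log k}$ gives the optimal bound for a constant-factor gap. Taking $T$ constant gives the printed bound with a smaller acceptance radius.

Lemma 3 does not involve the $\ell_1$ distance. It would be interesting to know whether it also shortens the analysis of optimal estimators for entropy and other additive properties.

## A Supplementary Proofs

*Proof of Proposition 9.*

**Part 1.** Let $Q=\frac12\delta_0+\frac12\delta_1$ and $\theta=1$. For $t\in[0,1]$, the distribution $P_t=\frac{1+t}2\delta_0+\frac{1-t}2\delta_1$ is at distance $t$ from $Q$. With a bounded number of samples, the probability of accepting $P_t$ is a polynomial in $t$. By continuity, it cannot be at least $0.8$ for all $t<\varepsilon$ and at most $0.2$ at $t=\varepsilon$.

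**Parts 2 and 3.** Let $Q$ be the concatenation of $\theta$ copies of $\frac12\delta_0+\frac12\delta_1$. It is uniform on $\ell=k/2$ words, and $\tau=0$. Apply Theorem 8 with $(\varepsilon_1,\varepsilon_2)=(\varepsilon/2,c\varepsilon)$ for Part 2, and with $(\varepsilon^2/48,\varepsilon)$ for Part 3. At $\varepsilon=k^{-1/4}$, the bound of Part 2 is $\Omega(k^{3/2}/\log k)$, whereas (1) is $\widetilde O(k)$.

**Part 4.** Fix $\varepsilon=1/2$ and $\theta=1$, so that $k=4$. Suppose that $N$ samples always suffice. Let $\beta\le1/8$ be a power of $1/2$, let $L$ be an integer with $\beta2^L\ge1$, and put $\tau=\varepsilon/3-\beta$.

For $0\le t\le1-\tau$ and nonempty $A\subseteq\Sigma^L$, let $P_{t,A}$ give the words $0$ and $1$ masses $(1-\tau\pm t)/2$ and spread mass $\tau$ uniformly over $A$. The reference $Q=P_{0,\Sigma^L}$ has an SRE, and

$$\|P_{t,A}-Q\|_1=t+2\tau\left(1-|A|2^{-L}\right).$$

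The tester must therefore accept $P_{\varepsilon-\beta,\Sigma^L}$. It must reject $P_{\varepsilon+3\beta,A}$ whenever $|A|=\beta2^L$, since the distance is then $5\varepsilon/3+\beta-2\tau\beta\ge5\varepsilon/3$.

Choose such an $A$ uniformly at random, and compare the laws of $N$ samples in the two cases. Changing $t$ by $4\beta$ costs at most $2N\beta$ in total variation.

For equal $t$, the short samples and the positions of the long samples have the same law in both cases. Given these, and given that the long samples are distinct, the long samples form a uniform tuple of distinct words in both cases. A repetition among them has probability at most $N^2/(\beta2^L)$ in either case.

The total variation distance is thus at most $2N\beta+N^2/(\beta2^L)$. Taking $\beta$ small and then $L$ large makes this less than $0.6$. But the two acceptance probabilities must differ by at least $0.6$, a contradiction. ∎
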